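\documentclass[11pt,reqno]{amsart}
\usepackage{amsfonts,amssymb,a4wide}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{problem}[thm]{Problem}
\newtheorem{asum}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}

\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\bk}{\boldsymbol{\kappa}}
\newcommand{\wh}{\widehat}

\begin{document}

\title[A short proof of the maximum principle for regime-switching games]{A Short Proof of the Equivalent Maximum Principle for Regime-Switching Forward-Backward Games, with a Corrected Sufficient Principle}
\author{Claude}
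\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the maximum principles of Menoukeu-Pamen and Momeya for partial information games driven by Markov regime-switching forward-backward equations with jumps. One computation with It\^o's product rule expresses the variation of a payoff through Taylor remainders. First, this yields the equivalent maximum principle under the original hypotheses, including two that the original proof uses tacitly: the expectations converge absolutely, and the payoff may be differentiated under the expectation. For $C^1$ Lipschitz dynamics, $C^1$ payoffs with derivatives of linear growth, and square-integrable controls and solutions, it yields that principle without any derivative process. Second, the same identity gives the sufficient maximum principle after two corrections: the maximized conditional Hamiltonian is taken to be concave in random states, and the lower bound on the jump gradient of the driver is extended to the jumps of the chain. Examples show that the sufficient principle fails if either correction is left out.
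\end{abstract}

\maketitle

\section{Introduction}

A recursive utility is the initial value of a backward stochastic differential equation (BSDE); see \cite{DE}. When two agents with such utilities act on a common state, or when one agent faces a market that selects the model, the result is a game for a forward-backward system. Changes of economic regime enter through a finite Markov chain in the coefficients.

Maximum principles for forward-backward games with jumps were given by {\O}ksendal and Sulem \cite{OS1}, and regime-switching control problems were treated in \cite{MP,ZES}. Menoukeu-Pamen and Momeya \cite{MM} combined the two settings. Their sufficient principle \cite[Theorem 3.1]{MM} is a verification theorem for Nash equilibria under concavity. Their equivalent principle \cite[Theorem 3.5]{MM} needs no concavity, and identifies the critical points of the payoffs with the conditional critical points of the Hamiltonians. (Numbering and comments on \cite{MM} refer to the preprint dated October 2014.) The proofs in \cite{MM,MP} handle the two principles separately. Each splits the variation of the payoff into three parts, performs two duality computations and collects coefficients. One proof then needs a supporting hyperplane in a function space, and the other an approximation by step controls.

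Here both principles are read off from one identity, Lemma \ref{lem}. For a linearized variation, the remainders in this identity vanish. For a finite variation, they have a sign under concavity, and they are of smaller order under Lipschitz conditions. No coefficients are collected and no control is approximated, and the hyperplane argument is replaced by the definition of concavity at three points. In the Lipschitz case we also dispense with the variational equations and the proof that difference quotients converge to their solutions, which remain part of current treatments such as \cite{LLP}.

The equivalent principle is obtained in full, with its two tacit hypotheses written out (Remarks \ref{rem:int} and \ref{rem:A3}). The sufficient principle cannot be proved as printed, because it is false. We prove it after two corrections and give a counterexample for each. Under full information only one of them, a bound for the jumps of the chain, is a change.

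The ingredients have a long history. Duality between state and adjoint processes goes back to Bismut \cite{Bi} and, for forward-backward systems, to Peng \cite{Pe}. Exact increment formulas go back to Rozonoer \cite{Ro}. They underlie sufficiency proofs of Arrow type \cite{SS,FOS,OS2}, appear for recursive costs in \cite{HJX}, and are used to estimate cost increments in \cite{KSS}. The forward and backward pairings are treated together in \cite{LLP,LH}, for example, and a single martingale random field represents the noise in \cite{Sj}. Our contribution is to shorten the whole argument by combining these devices, and to correct the sufficient principle.

Section \ref{model} sets up the game. Section \ref{mp} states the identity and the two principles. Section \ref{app} treats Lipschitz coefficients and gives the counterexamples. The identity and the two principles are proved in the Appendix.

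\section{Model and Problem Formulation}\label{model}

We work in the model of \cite{MM}. The noise consists of a Brownian motion $B$, a Markov chain $\alpha$ on $\{e_1,\dots,e_D\}$ with rates $\lambda_{nj}$ and a given initial state, and a jump measure $N$ with marks in $\mathbb{R}_0=\mathbb{R}\setminus\{0\}$. The measure $N$ has the regime-dependent compensator $\nu_\alpha(\dd\zeta)\dd t$ and has no jump times in common with $\alpha$. The number $\Phi_j$ of jumps of $\alpha$ into $e_j$ has intensity $\lambda_j(t)=\sum_{n\ne j}\lambda_{nj}\one_{\{\alpha(t-)=e_n\}}$. Tildes denote compensation, and $(\mathcal{F}_t)_{0\le t\le T}$ is the augmented filtration of the noise.

Put $\mathbb{J}=\mathbb{R}_0\sqcup\{1,\dots,D\}$. Let $m_t$ be the measure on $\{*\}\sqcup\mathbb{J}$ which has mass $1$ at $*$, equals $\nu_\alpha$ on $\mathbb{R}_0$, and has mass $\lambda_j(t)$ at $j$. We regard a triple $\bz=(z,k,v)$ as an element of $L^2(m_t)$, with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and write
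\[
\bz\cdot\dd M=z\,\dd B(t)+\int_{\mathbb{R}_0}k(\zeta)\,\widetilde N(\dd t,\dd\zeta)+\sum_{j=1}^Dv_j\,\dd\widetilde\Phi_j(t).
\]
Stochastic integrands are predictable, and left limits are understood in them. If $\dd U_k=a_k\,\dd t+\bk_k\cdot\dd M$ for $k=1,2$, It\^o's product rule \cite[Sections I.4 and II.1]{JS} reads
\begin{equation}\label{prod}
\dd(U_1U_2)=\big(U_1a_2+U_2a_1+\langle\bk_1,\bk_2\rangle\big)\dd t+(U_1\bk_2+U_2\bk_1)\cdot\dd M+(\one_{\mathbb{J}}\bk_1\bk_2)\cdot\dd M .
\end{equation}
The integral $\int\bk\cdot\dd M$ is a martingale if
\begin{equation}\label{mart}
E\Big[\Big(\int_0^T\|\bk\|^2\dd t\Big)^{1/2}\Big]<\infty,\qquad\text{or if}\quad \bk(*)=0\ \text{ and }\ E\Big[\int_0^T\!\!\int_{\mathbb{J}}|\bk|\,\dd m_t\,\dd t\Big]<\infty .
\end{equation}
The first criterion follows from the inequality $E[\sup_t|L(t)|]\le3E[\langle L\rangle_T^{1/2}]$ for locally square-integrable martingales $L$ starting at $0$ \cite{Le}. The second is the defining property of the compensator.

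Player $i\in\{1,2\}$ observes a subfiltration $\mathcal{E}^{(i)}_t\subset\mathcal{F}_t$ and chooses $u_i$ in a given set $\mathcal{A}_i$ of $\mathcal{E}^{(i)}$-predictable processes with values in $\mathbb{A}_i\subset\mathbb{R}$. For each $u=(u_1,u_2)$ the system
\begin{equation}\label{state}
\left\{\begin{aligned}
\dd X&=b(t,X,u)\,\dd t+\bs(t,X,u)\cdot\dd M,& X(0)&=x_0,\\
\dd Y_i&=-g_i(t,X,Y_i,\bZ_i,u)\,\dd t+\bZ_i\cdot\dd M,& Y_i(T)&=h_i(X(T))
\end{aligned}\right.
\end{equation}
is assumed to have a unique solution $\Theta_i=(X,Y_i,\bZ_i)$. In the notation of \cite{MM}, $\bs=(\sigma,\gamma,\eta)$ and $\bZ_i=(Z_i,K_i,V_i)$. The payoffs, whose terms are assumed integrable, are
\begin{equation}\label{payoff}
J_i(u)=E\Big[\int_0^Tf_i(t,X(t),u(t))\,\dd t+\varphi_i(X(T))+\psi_i(Y_i(0))\Big].
\end{equation}
All coefficients are differentiable in the state and the control, and gradients in $\bz$ are taken in $L^2(m_t)$. Thus derivatives in $v_j$ are densities with respect to $\lambda_j(t)$, as in the linearized equations of \cite{MM}. The coefficients other than $\psi_i$ may depend on the current regime and, in an adapted way, on $\omega$. We suppress these arguments.

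\begin{problem}
Find a Nash equilibrium, that is, a pair $\wh u\in\mathcal{A}_1\times\mathcal{A}_2$ with $J_1(u_1,\wh u_2)\le J_1(\wh u)$ and $J_2(\wh u_1,u_2)\le J_2(\wh u)$ for all $u_1\in\mathcal{A}_1$ and $u_2\in\mathcal{A}_2$.
\end{problem}

\section{Maximum principles for the forward-backward game}\label{mp}

Fix a pair $\wh u$. Every hypothesis and every argument below concerns one player at a time. We therefore freeze the opponent's control at its value in $\wh u$ and drop the index $i$, so that $u\in\mathcal{A}$ denotes a unilateral deviation. A hat means evaluation along $\wh u$, subscripts denote derivatives, and $\nabla$ is the gradient in $\theta=(x,y,\bz)$.

The Hamiltonian and the adjoint processes $A$, $p$ and $\bq=(q,r,w)$ are given by
\begin{equation}\label{ham}
H(t,\theta,u)=f(t,x,u)+A(t)g(t,\theta,u)+p(t)b(t,x,u)+\langle\bq(t),\bs(t,x,u)\rangle,
\end{equation}
\begin{equation}\label{adj}
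\left\{\begin{aligned}
\dd A&=\wh H_y\,\dd t+\wh H_{\bz}\cdot\dd M,& A(0)&=\psi'(\wh Y(0)),\\
\dd p&=-\wh H_x\,\dd t+\bq\cdot\dd M,& p(T)&=\wh\varphi_x+A(T)\wh h_x .
\end{aligned}\right.
\end{equation}
As in \cite{MM}, a solution of \eqref{adj} is taken as given, and $H$ is differentiated term by term.

We use two kinds of \emph{variation} $\delta$. Let $F$ stand for any of $b,\bs,g,h,f,\varphi,\psi,H$.
\begin{itemize}
\item The \emph{finite variation} associated with $u\in\mathcal{A}$ is $\delta\Theta=\Theta-\wh\Theta$ and $\delta F=F(\Theta,u)-\wh F$, where $\Theta$ is the state under $u$. The adjoint processes in $H$ are not varied.
\item The \emph{linearized variation} in a bounded direction $\beta\in\mathcal{A}$ is $\delta F=\nabla\wh F\cdot\delta\Theta+\wh F_u\beta$, where $\delta\Theta$ solves \eqref{var} below, which is then a linear system. The components of $\delta\Theta$ are the derivative processes of \cite{MM}.
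\end{itemize}
In both cases,
\begin{equation}\label{var}
\left\{\begin{aligned}
\dd(\delta X)&=\delta b\,\dd t+\delta\bs\cdot\dd M,&\delta X(0)&=0,\\
\dd(\delta Y)&=-\delta g\,\dd t+\delta\bZ\cdot\dd M,&\delta Y(T)&=\delta h,
\end{aligned}\right.
\end{equation}
and we put $\delta J=E[\int_0^T\delta f\,\dd t+\delta\varphi+\delta\psi]$. We call a variation \emph{integrable} if
\begin{gather}
E\Big[\Big(\int_0^T\big\{p^2\|\delta\bs\|^2+(\delta X)^2\|\bq\|^2+A^2\|\delta\bZ\|^2+(\delta Y)^2\|\wh H_{\bz}\|^2\big\}\dd t\Big)^{1/2}\Big]<\infty,\label{I1}\\
\delta\varphi\in L^1(P),\qquad \delta f,\ \ \delta H,\ \ \nabla\wh H\cdot\delta\Theta,\ \ \int_{\mathbb{J}}\big(|\bq\,\delta\bs|+|\wh H_{\bz}\,\delta\bZ|\big)\dd m_t\ \in L^1(\dd t\otimes P).\label{I2}
\end{gather}

\begin{rem}\label{rem:int}
The integrability hypotheses of \cite[Theorems 3.1 and 3.5]{MM} give \eqref{I1} even without the square root. (In the latter theorem, $(\eta^j)^2$ is a misprint for $(w^j)^2$.) Condition \eqref{I2} says that expectations taken without comment in the proofs of \cite{MM} converge absolutely.

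Call a process with $\dd U=a\,\dd t+\bk\cdot\dd M$ \emph{square-integrable} if $E[\int_0^T(a^2+\|\bk\|^2)\dd t]<\infty$. Then $E[\sup_tU(t)^2]<\infty$ by Doob's inequality. If $\delta X,\delta Y,A,p$ are square-integrable and $\delta f,\delta\varphi$ are integrable, then \eqref{I1} and \eqref{I2} both follow from the Cauchy--Schwarz inequality.
\end{rem}

\begin{lem}[Variation identity]\label{lem}
Every integrable variation, finite or linearized, satisfies
\begin{equation}\label{id}
\delta J=E\Big[\int_0^T\big(\delta H-\nabla\wh H\cdot\delta\Theta\big)\dd t+R\Big],
\end{equation}
where
\[
R=\big(\delta\varphi-\wh\varphi_x\,\delta X(T)\big)+A(T)\big(\delta h-\wh h_x\,\delta X(T)\big)+\big(\delta\psi-\psi'(\wh Y(0))\,\delta Y(0)\big).
\]
\end{lem}

\begin{proof}
This is proved in the Appendix.
\end{proof}

\subsection{The sufficient principle}

Let $\mathcal{L}_t$ be the linear span of the random variables $\one_S\Theta(t)$, where $S\in\mathcal{F}_t$ and $\Theta$ is the state under some $u\in\mathcal{A}$. We say that $E[U\mid\mathcal{E}_t]$ exists if $E[|U|\mid\mathcal{E}_t]<\infty$ a.s. This is no restriction when $U$ is $\mathcal{E}_t$-measurable.

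\begin{thm}[Sufficient maximum principle, corrected]\label{suff}
Suppose that the following hold for each player.
\begin{enumerate}
\item The functions $h$, $\varphi$ and $\psi$ are concave, and $\psi'\ge0$.
\item For a.a.\ $t$, the conditional expectations in
\[
\widetilde{\mathcal{H}}(t,\theta)=\esssup_{\mu\in\mathcal{A}}E\big[H(t,\theta,\mu(t))\mid\mathcal{E}_t\big],\qquad\theta\in\mathcal{L}_t,
\]
exist, and $\widetilde{\mathcal{H}}(t,\cdot)$ is concave on $\mathcal{L}_t$.
\item For a.a.\ $t$, we have $E[\wh H(t)\mid\mathcal{E}_t]=\widetilde{\mathcal{H}}(t,\wh\Theta(t))$.
\item The integral $\Gamma=\int(\wh g_y\,\dd t+\wh g_{\bz}\cdot\dd M)$, which drives $A$, is defined, and $\wh g_{\bz}\ge-1$ on $\mathbb{J}$.
\item Every finite variation is integrable.
\end{enumerate}
Then $\wh u$ is a Nash equilibrium.
\end{thm}

\begin{proof}
This is proved in the Appendix.
\end{proof}

\begin{rem}\label{rem:corr}
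The two corrections to \cite[Theorem 3.1]{MM} are as follows.

(a) There, concavity is required only for a deterministic state and regime inside the conditional expectation. If $\mathcal{E}_t=\mathcal{F}_t$, the maximized Hamiltonian is computed $\omega$ by $\omega$, and its concavity gives (2). Under partial information the printed condition is too weak (Example \ref{ex1}). For any subfiltration, the concavity in (2) holds if $\mathcal{A}$ is convex and $H$ is jointly concave in $(\theta,u)$.

(b) There, the lower bound in (4) is imposed on $\mathbb{R}_0$ but not on $\{1,\dots,D\}$. This is too weak even under full information (Example \ref{ex2}). The proof does not use (4) when $h$ is affine in $x$.
\end{rem}

\subsection{The equivalent principle}

No concavity or sign condition is needed in this subsection. We make the following assumptions for each player.

\begin{asum}\label{A1}
If $s\in[0,T]$ and $G$ is bounded and $\mathcal{E}_s$-measurable, then $G\one_{]s,T[}\in\mathcal{A}$.
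\end{asum}

\begin{asum}\label{A2}
If $\beta\in\mathcal{A}$ is bounded, then $\wh u+\ell\beta\in\mathcal{A}$ for all sufficiently small $|\ell|$.
\end{asum}

\begin{asum}\label{A3}
For every bounded $\beta\in\mathcal{A}$, the linearized variation exists and the payoff may be differentiated under the expectation, that is, $\frac{\dd}{\dd\ell}J(\wh u+\ell\beta)\big|_{\ell=0}=\delta J$.
\end{asum}

\begin{rem}\label{rem:A3}
These assumptions come from \cite[Theorem 3.5]{MM}, where the derivative processes are supposed to exist and to solve \eqref{var}. Differentiation under the expectation is not listed there, but it is the first line of the proof. Theorem \ref{lip} removes Assumption \ref{A3} altogether for Lipschitz coefficients.
\end{rem}

\begin{thm}[Equivalent maximum principle]\label{equiv}
Let Assumptions \ref{A1}--\ref{A3} hold, and let the linearized variations be integrable. Then
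\begin{equation}\label{grad}
\frac{\dd}{\dd\ell}J(\wh u+\ell\beta)\Big|_{\ell=0}=E\Big[\int_0^T\wh H_u(t)\beta(t)\,\dd t\Big]\qquad\text{for all bounded }\beta\in\mathcal{A}.
\end{equation}
Moreover, for each player, and hence for both together, the following statements are equivalent:
\begin{enumerate}
\item $\frac{\dd}{\dd\ell}J(\wh u+\ell\beta)\big|_{\ell=0}=0$ for every bounded $\beta\in\mathcal{A}$;
\item $E[\wh H_u(t)\mid\mathcal{E}_t]=0$ for a.a.\ $t\in[0,T]$.
\end{enumerate}
\end{thm}

\begin{proof}
This is proved in the Appendix.
\end{proof}

\begin{rem}
The game may also start at a time $\tau\in\,]0,T[$. In that case the payoff runs from $\tau$, contains an integrable term $\psi(Y(\tau))$, and is conditioned on $\mathcal{E}_\tau$. Controls are varied only after $\tau$, and $A(\tau)=\psi'(\wh Y(\tau))$. With $\delta\psi\in L^1(P)$ added to \eqref{I2}, the same proofs apply on $[\tau,T]$, taking $E[\,\cdot\mid\mathcal{E}_\tau]$ in \eqref{id}.
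\end{rem}

\subsection*{The zero-sum case}

Let the data of player 1 be $(f,\varphi,\psi,g,h)$ and those of player 2 be $(-f,-\varphi,-\psi,g,h)$, so that $J_2=-J_1$. The next statement covers \cite[Theorem 3.9 and Corollary 3.10]{MM}.

\begin{cor}
Under the hypotheses of Theorem \ref{equiv}, the derivatives of $J_1$ at $\wh u$ vanish in all bounded admissible directions of both players if and only if
\[
E\Big[\frac{\partial\wh H_1}{\partial u_1}(t)\,\Big|\,\mathcal{E}^{(1)}_t\Big]=E\Big[\frac{\partial\wh H_1}{\partial u_2}(t)\,\Big|\,\mathcal{E}^{(2)}_t\Big]=0\qquad\text{for a.a. }t.
\]
In particular, these equalities hold if $\wh u$ is a saddle point.
\end{cor}

\begin{proof}
The triple $-(A_1,p_1,\bq_1)$ solves \eqref{adj} for player 2 and gives $H_2=-H_1$. Apply Theorem \ref{equiv} to each player. At a saddle point the derivatives vanish, since $\ell=0$ is an interior extremum by Assumption \ref{A2}.
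\end{proof}

\section{Application and examples}\label{app}

\subsection{Application to Lipschitz coefficients}

Under growth conditions of the kind proposed in \cite[Remark 3.4]{MM}, finite variations alone give the equivalent principle.

\begin{thm}\label{lip}
Let all coefficients be $C^1$ in the state and the control. Suppose that the derivatives of $b,\bs,g,h$ are uniformly bounded, in the norm of $L^2(m_t)$ where appropriate, and that those of $f,\varphi,\psi$ have at most linear growth, uniformly in $(t,\omega)$. Suppose that the controls belong to $L^2(\dd t\otimes P)$ and that the state and adjoint processes are square-integrable. Then the conclusions of Theorem \ref{equiv} hold under Assumptions \ref{A1} and \ref{A2} alone.
\end{thm}

\begin{proof}
Take the finite variation associated with $u=\wh u+\ell\beta$. It is integrable by Remark \ref{rem:int}. Applying \eqref{prod} and \eqref{mart} to $(\delta X)^2$ gives $E[\delta X(t)^2]\le C\ell^2+C\int_0^tE[\delta X(s)^2]\dd s$. Hence $E[\delta X(t)^2]\le C\ell^2$ by Gronwall's lemma. In the same way, using Young's inequality,
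\[
E[\delta Y(t)^2]+\frac12E\Big[\int_t^T\|\delta\bZ\|^2\dd s\Big]\le C\ell^2+C\int_t^TE[\delta Y(s)^2]\,\dd s .
\]
So $\delta\Theta$, $\delta X(T)$ and $\delta Y(0)$ are $O(\ell)$ in $L^2$.

By \eqref{id}, the difference $\delta J-\ell E[\int_0^T\wh H_u\beta\,\dd t]$ is the sum of the integrals of three Taylor remainders $\delta F-F'(\wh w)\delta w$. They correspond to $F=H$ with $w=(\theta,u)$, to $F=\varphi+A(T)h$ with $w=x$, and to $F=\psi$ with $w=y$. In each case $F'$ is continuous, $\wh w\in L^2$, and $|F'(w)|\le\Xi+C|w|$ for some $\Xi\in L^2$. By the Cauchy--Schwarz inequality,
\[
\|\delta F-F'(\wh w)\delta w\|_{L^1}\le\|\delta w\|_{L^2}\int_0^1\|F'(\wh w+s\,\delta w)-F'(\wh w)\|_{L^2}\,\dd s .
\]
The first factor is $O(\ell)$. As $\ell\to0$, the difference in the second factor tends to $0$ in measure, and its square is uniformly integrable over $s$ and $\ell$. So the second factor tends to $0$. This proves \eqref{grad}, with $\wh H_u\in L^2$. The equivalence follows by Step 2 of the proof of Theorem \ref{equiv}.
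\end{proof}

\subsection{Counterexamples to the uncorrected sufficient principle}

In both examples player 2 has a single control and zero data, so the conditions on that player are trivial. We take $T=1$, $x_0=0$ and $\wh u=0$. Coefficients that are not mentioned are zero.

\begin{exa}[Concavity in deterministic states is not enough]\label{ex1}
Let $\mathcal{E}_t$ be trivial, and let $\mathcal{A}$ consist of the bounded deterministic Borel controls. Choose a smooth $\rho:\mathbb{R}\to[0,1]$ with $\rho(0)=0$ and $\rho=1$ on $[1,\infty[$. Put
\[
\dd X=(1-\rho(u))\,\dd B,\qquad f(t,x,u)=\rho(u)\big(\cos(x-u)-e^{-t/2}\big).
\]
Then $\wh X=B$. Since $f(t,\cdot,0)=0$, the adjoint processes vanish and $H=f$. Conditions (1), (4) and (5) of Theorem \ref{suff} are immediate. Condition (3) holds because
\[
E[f(t,B(t),u)]=\rho(u)e^{-t/2}(\cos u-1)\le0,
\]
with equality at $u=0$. For deterministic $x$, the function $\sup_uf(t,x,u)=1-e^{-t/2}$ is constant in $x$, hence concave. Thus all hypotheses of \cite[Theorem 3.1]{MM} hold. However, $u\equiv2\pi$ gives $X=0$ and
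\[
J(u)=\int_0^1(1-e^{-t/2})\,\dd t>0=J(\wh u).
\]
\end{exa}

\begin{exa}[A bound for the jumps of the chain is needed]\label{ex2}
Let $\mathcal{E}_t=\mathcal{F}_t$, and let $\mathcal{A}$ consist of the bounded predictable controls. Take $D=2$, $\lambda_{12}=\lambda_{21}=1$ and $\alpha(0)=e_1$, so that $\lambda_2(t)=\one_{\{\alpha(t-)=e_1\}}=1-\lambda_1(t)$. Put
\[
\dd X=u\,\dd t,\qquad g=-2\lambda_2(t)v_2,\qquad h(x)=-x^2\one_{\{\alpha(1)=e_2\}},\qquad\psi(y)=y .
\]
Then $\wh\Theta$, $p$ and $\bq$ vanish, and $\dd A=-2A\,\dd\widetilde\Phi_2$ with $A(0)=1$, so $|A|\le e^2$. The Hamiltonian $H=Ag$ is linear in $\theta$ and independent of $u$, and the states are square-integrable. Hence conditions (1), (2), (3) and (5) hold. Since $g$ does not depend on $k$, all hypotheses of \cite[Theorem 3.1]{MM} hold as well.

For $u\equiv1$, the process $Y(t)=1-t-\one_{\{\alpha(t)=e_2\}}$ satisfies $Y(1)=h(X(1))$ and
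\[
\dd Y=-\dd t+\dd\Phi_1-\dd\Phi_2=-2\lambda_2(t)\,\dd t+\dd\widetilde\Phi_1-\dd\widetilde\Phi_2 .
\]
It therefore solves the BSDE with $V=(1,-1)$, and $J(u)=Y(0)=1>0=J(\wh u)$. As $\lambda_j(t)\in\{0,1\}$, it makes no difference here whether derivatives in $v_j$ are normalized by $\lambda_j(t)$.
\end{exa}

\section{Conclusion}

The equivalent principle and the corrected sufficient principle are the linearized and the finite case of the identity \eqref{id}. The second player and the regimes require no separate computation. Partial information enters only when the integrand in \eqref{id} is conditioned, and the size of the jumps matters only for the sign of $A$. These are the two places where the sufficient principle needed correction.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem}]
By \eqref{prod}, \eqref{adj} and \eqref{var},
\[
\dd(p\,\delta X-A\,\delta Y)=\big(A\,\delta g+p\,\delta b+\langle\bq,\delta\bs\rangle\big)\dd t-\big(\wh H_x\delta X+\wh H_y\delta Y+\langle\wh H_{\bz},\delta\bZ\rangle\big)\dd t+\dd L,
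\]
where $L(0)=0$ and
\[
\dd L=\big(p\,\delta\bs+\delta X\,\bq-A\,\delta\bZ-\delta Y\,\wh H_{\bz}\big)\cdot\dd M+\one_{\mathbb{J}}\big(\bq\,\delta\bs-\wh H_{\bz}\,\delta\bZ\big)\cdot\dd M .
\]
The first drift is $\delta H-\delta f$ by \eqref{ham}, and the second is $\nabla\wh H\cdot\delta\Theta$. By the boundary conditions in \eqref{adj} and \eqref{var},
\[
\big[p\,\delta X-A\,\delta Y\big]_0^T=\big(\wh\varphi_x+A(T)\wh h_x\big)\delta X(T)-A(T)\,\delta h+\psi'(\wh Y(0))\,\delta Y(0)=\delta\varphi+\delta\psi-R .
\]
Integrating over $[0,T]$ therefore gives
\[
\int_0^T\delta f\,\dd t+\delta\varphi+\delta\psi=\int_0^T\big(\delta H-\nabla\wh H\cdot\delta\Theta\big)\dd t+R+L(T).
\]
By \eqref{mart}, \eqref{I1} and \eqref{I2}, $L$ is a martingale. All terms other than $R$ are integrable, so $R$ is integrable too. Taking expectations gives \eqref{id}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{suff}]
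Take the finite variation associated with $u\in\mathcal{A}$. We have $\dd A=A(t-)\,\dd\Gamma$ and $A(0)\ge0$, and the jumps of $\Gamma$ are at least $-1$ by (4). The Dol\'eans-Dade formula \cite[Theorem I.4.61]{JS} gives
\[
A(T)=A(0)\,e^{\Gamma(T)-\frac12\langle\Gamma^c\rangle_T}\prod_{t\le T}(1+\Delta\Gamma(t))e^{-\Delta\Gamma(t)}\ge0 .
\]
Hence $R\le0$ by (1). By \eqref{id} and Fubini's theorem, $J(u)\le J(\wh u)$ will follow from
\begin{equation}\label{goal}
E[\delta H\mid\mathcal{E}_t]\le E[\nabla\wh H\cdot\delta\Theta\mid\mathcal{E}_t]\qquad\text{for a.a. }t.
\end{equation}

Fix a time $t$ at which (2) and (3) hold and both random variables in \eqref{goal} are integrable, and omit it from the notation. For $\xi\in\mathcal{L}_t$ and $n\ge1$, conditions (3) and (2) give
\[
(n+1)E[\wh H\mid\mathcal{E}_t]=(n+1)\widetilde{\mathcal{H}}(\wh\Theta)\ge\widetilde{\mathcal{H}}(\wh\Theta+\xi)+n\,\widetilde{\mathcal{H}}(\wh\Theta-\xi/n).
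\]
Choosing $\mu=u$ in the first supremum on the right and $\mu=\wh u$ in the second, we obtain
\[
E\big[H(\wh\Theta+\xi,u)-\wh H\mid\mathcal{E}_t\big]\le E[Q_n(\xi)\mid\mathcal{E}_t],\qquad Q_n(\xi):=n\big(\wh H-H(\wh\Theta-\xi/n,\wh u)\big).
\]
Note that $Q_n(\xi)\to\nabla\wh H\cdot\xi$ a.s. Take $\xi=\one_{S_c}\delta\Theta$, where $S_c=\{\sup_n|Q_n(\delta\Theta)|\le c\}\in\mathcal{F}_t$. Then $|Q_n(\xi)|\le c$, and letting $n\to\infty$ yields
\[
E\big[\one_{S_c}\,\delta H+(1-\one_{S_c})\big(H(\wh\Theta,u)-\wh H\big)\mid\mathcal{E}_t\big]\le E\big[\one_{S_c}\nabla\wh H\cdot\delta\Theta\mid\mathcal{E}_t\big].
\]
A convergent sequence is bounded, so $\one_{S_c}\to1$ a.s.\ as $c\to\infty$. Conditional dominated convergence now gives \eqref{goal}. The argument applies to both players, so $\wh u$ is a Nash equilibrium.
\end{proof}

\begin{proof}[Proof of Theorem \ref{equiv}]
\emph{Step 1.} For a linearized variation, $R=0$ and $\delta H-\nabla\wh H\cdot\delta\Theta=\wh H_u\beta$ by definition. Thus \eqref{id} and Assumption \ref{A3} give \eqref{grad}. Taking $\beta=\one_{]0,T[}$ in \eqref{I2} shows that $\wh H_u\in L^1(\dd t\otimes P)$.

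\emph{Step 2.} If (2) holds, condition the integrand in \eqref{grad} on $\mathcal{E}_t$. Since $\beta(t)$ is bounded and $\mathcal{E}_t$-measurable, this gives (1).

Conversely, assume (1), and let $G$ be bounded and $\mathcal{E}_s$-measurable. Apply \eqref{grad} to $G\one_{]s,T[}$ and to $G\one_{]s+\varepsilon,T[}$, both admissible by Assumption \ref{A1}, and subtract:
\[
E\Big[G\,\frac1\varepsilon\int_s^{s+\varepsilon}\wh H_u(t)\,\dd t\Big]=0,\qquad0<\varepsilon<T-s .
\]
The map $t\mapsto\wh H_u(t)$ is Bochner integrable with values in $L^1(P)$. By Lebesgue's differentiation theorem for such maps \cite[Theorem II.2.9]{DU}, the averages above converge in $L^1(P)$ to $\wh H_u(s)$ as $\varepsilon\to0$, for all $s$ outside a null set that does not depend on $G$. For these $s$ we get $E[G\wh H_u(s)]=0$ for every $G$, which is (2).
\end{proof}

\end{document}
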